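# Introspection and the Complexity of Planning in the Action Description Language $\mathcal A_k$

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the complexity of deciding whether a goal has a terminating, executable plan in $\mathcal A_k$, the language for sensing actions of Lobo, Mendez and Taylor. Its plans may branch on a conjunction whose value is known, but they may not ask whether the value is known. When a non-deterministic action produces the set of all its results, the problem is 3EXPSPACE-complete if sensing outcomes are fixed by a model, and 3EXPTIME-complete if they may depend on the history. Both versions become 2EXPTIME-complete if plans are given a "knows whether" test, or if there is at most one knowledge law for each action and fluent.

## 1 Introduction

The language $\mathcal A_k$ (Lobo, Mendez and Taylor 2001) adds sensing and non-deterministic actions to the language $\mathcal A$ of Gelfond and Lifschitz (1993). Its plans have conditionals and loops. Their tests are conjunctions of literals, and a plan breaks down if it reaches a test whose value the agent does not know. In their concluding section, Lobo et al. suggest an introspective test **knows**, which would let an agent skip an expensive sensing routine.

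In this paper we ask what the absence of this test does to planning. Consider a robot at the foot of a staircase. The light is controlled by two switches and is on when they agree. If the robot looks while the light is on, it learns whether the steps are wet. So after looking it also knows whether the light is on. Yet it knows the position of neither switch, and no conjunction can safely be used to separate light from dark. The robot has the knowledge it needs, but its plan cannot use it.

A planner must therefore keep track of the set of states of knowledge that the agent might be in. We show that this makes planning provably harder than ordinary planning with partial observability, which is 2EXPTIME-complete (Rintanen 2004).

We consider a *static* semantics, in which outcomes are fixed by a model as in Lobo et al., and a *dynamic* one, in which they may depend on the history. Unless we say otherwise, a non-deterministic action produces the set of all its results. Our contributions are:

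- Plan existence is 3EXPSPACE-complete in the static semantics and 3EXPTIME-complete in the dynamic one. One sensing action with four knowledge laws suffices for hardness.
- With introspection, or in domains with at most one knowledge law per action and fluent, both problems are 2EXPTIME-complete. So no polynomial-time translation into such domains preserves solvability.
- Without introspection, a solvable problem can require a triply exponential (dynamic) or quadruply exponential (static) number of actions. With it, a doubly exponential number always suffices.

Section 2 reviews the language. Section 3 defines the planning problem and treats introspection, and Section 4 states the results for plans without it. Section 5 introduces the games and automata used in the lower bounds, and Section 6 translates them into domain descriptions. Sections 7 and 8 discuss related and future work. The longer proofs are in the appendices.

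## 2 $\mathcal A_k$: Domain Descriptions

### 2.1 Syntax

There are finitely many *fluents* and *actions*, and each action is either sensing or non-sensing. We write $m$ for the number of fluents. A *domain description* $D$ is a finite set of expressions of the forms

$$
\begin{array}{ll}
\textbf{initially } l & a \textbf{ causes } l \textbf{ if } \psi\\
a \textbf{ may affect } f \textbf{ if } \psi \qquad & a_s \textbf{ causes to know } f \textbf{ if } \psi .
\end{array}
$$

Here $f$ is a fluent, $l$ is a literal, $\psi$ is a possibly empty conjunction of literals, $a$ is non-sensing and $a_s$ is sensing. Expressions of the last form are *knowledge laws*. We assume that the initial literals are consistent, and that no action causes two complementary literals in the same state.

A domain is *simple* if it has at most one knowledge law for each pair $a_s,f$. It is *deterministic* if it does not use **may affect**.

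### 2.2 Semantics

A *state* is a truth assignment to the fluents. A *situation* is a non-empty set of states, and an *epistemic state* is a set of situations. A formula is true (false) in a situation if it is true (false) in all its states. In either case it is *decided*. The initial situation $\Sigma_0$ consists of all states satisfying the initial literals.

For a non-sensing action $a$, the set $Res(a,\sigma)$ of results in a state $\sigma$ is determined by the propositions for $a$ whose preconditions hold in $\sigma$. The literals that they cause become true. Any other fluent that they may affect takes either value. The remaining fluents keep their values.

For a sensing action $a$, let $\varphi^a_f$ be the disjunction of the preconditions of the laws for $a$ and $f$. Let $obs^a_f(\sigma)$ be the value of $f$ in $\sigma$ if $\varphi^a_f$ holds in $\sigma$, and $\bot$ otherwise.

**Definition 2.1.** The set $Out(a,\Sigma)$ of *outcomes* of $a$ in $\Sigma$ is as follows.

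1. If $a$ is non-sensing, the only outcome is $\bigcup_{\sigma\in\Sigma}Res(a,\sigma)$.
2. If $a$ is sensing, the outcomes partition $\Sigma$. Two states lie in the same outcome iff $obs^a_f$ agrees on them for every $f$ that is not decided in $\Sigma$.

A *model* is a function $\Phi$ with $\Phi(a,\Sigma)\in Out(a,\Sigma)$ for all $a$ and $\Sigma$.

Clause 2 restates the compatibility condition of Lobo et al. (their Definitions 2.3 and 2.7). Sensing an undecided fluent reveals the value of $\varphi^a_f$, whereas sensing a decided fluent reveals nothing. We call the latter rule the *exemption*.

For non-sensing actions Lobo et al. have two clauses. Clause 1 follows the 1-specific models of their Appendix B, and under it a coin toss destroys knowledge, as they intend. Their Definition 2.7 instead selects one result for each state. The outcomes are then the sets $\{\pi(\sigma):\sigma\in\Sigma\}$ with $\pi(\sigma)\in Res(a,\sigma)$. We call this the *pointwise variant*. It is used only in Theorem 4.5.

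## 3 $\mathcal A_k$: Planning, part I

### 3.1 Plans and Solutions

Plans are built from actions by sequencing, **if**–**then**–**else** and **while**–**do**. Tests are conjunctions of literals.

An *execution* of a plan starts in $\Sigma_0$ and proceeds in steps. An action replaces the current situation by one of its outcomes. A decided test directs control in the usual way, and an undecided test aborts the execution. An execution *follows* a model $\Phi$ if it always takes the outcome $\Phi(a,\Sigma)$.

**Definition 3.1.** A *planning problem* is a domain together with a conjunction $G$ of literals. An execution is *successful* if it reaches the end of the plan in a situation where $G$ is true. A plan is a *static solution* if all its executions that follow a model are successful. It is a *dynamic solution* if all its executions are successful.

In the notation of Lobo et al., $\alpha$ is a static solution iff $D\models G\textbf{ after }\alpha$ and $\Gamma_\Phi(\alpha,\Sigma_0)\neq\emptyset$ for every model $\Phi$. Without the second condition, an endless loop would solve every problem.

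*Static planning* and *dynamic planning* are the problems of deciding whether a solution of the respective kind exists. We write $\exp_0(t)=t$ and $\exp_{j+1}(t)=2^{\exp_j(t)}$. Hardness is under polynomial-time many-one reductions.

Call two situations *twins* if some fluent $u$ is undecided in both, and some state of the first agrees with some state of the second on all other fluents.

**Lemma 3.2.** *A test that is decided in each of two twins has the same value in both.*

**Proof.** If the test mentions $u$, it is true in neither situation, so it is false in both. Otherwise it has the same value in the two agreeing states. ∎

### 3.2 Introspection

An *introspective* plan may also use the test $\textbf{knows}(\psi)$ and its negation. This test never aborts, and it is true iff the conjunction $\psi$ is decided. Plans are not introspective unless we say so.

**Example 3.3.** The staircase of the introduction has switches $u$ and $v$. The goal is $up\wedge\neg hurt$.

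$$
D_1\left\{\begin{array}{ll}
\textbf{initially } \neg up & \textbf{initially } \neg hurt\\
look \textbf{ causes to know } wet \textbf{ if } u,v \quad& look \textbf{ causes to know } wet \textbf{ if } \neg u,\neg v\\
flip \textbf{ causes } u \textbf{ if } \neg u & flip \textbf{ causes } \neg u \textbf{ if } u\\
climb \textbf{ causes } hurt \textbf{ if } u,\neg v & climb \textbf{ causes } hurt \textbf{ if } \neg u,v\\
climb \textbf{ causes } up
\end{array}\right.
$$

The first $look$ has three outcomes: dark, lit and wet, lit and dry. An introspective solution is

$$[\,look,\ \textbf{if } \neg\textbf{knows}(wet)\textbf{ then }[flip],\ climb\,].$$

There is no solution without introspection. A solution would have to look before it climbs. Compare the execution that finds the steps lit and wet with the one that finds them dark, and finds them wet if it sees them later. Until the first $climb$ their situations are twins, so they perform the same actions. At each moment the light is off in one of them, and that one ends with $hurt$ true. Both executions follow models, since neither meets the same choice twice.

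**Theorem 3.4.** *Static and dynamic planning are 2EXPTIME-complete in each of two cases: for introspective plans in arbitrary domains, and for ordinary plans in simple domains. In both cases, a problem with a static solution has a dynamic solution that performs at most $\exp_2(m)$ actions in each execution.*

**Proof:** see Appendices A.1 and B.1.

## 4 $\mathcal A_k$: Planning, part II

We now turn to ordinary plans in arbitrary domains.

**Theorem 4.1.** *Dynamic planning is 3EXPTIME-complete, and static planning is 3EXPSPACE-complete. Both lower bounds hold for domains with one sensing action and four knowledge laws.*

**Proof:** see Appendices A.2, B.3 and B.4.

**Corollary 4.2.** *In either semantics, no polynomial-time map from planning problems to planning problems with simple domains preserves the existence and non-existence of solutions.*

**Proof.** Such a map would put a 3EXPTIME-hard problem in 2EXPTIME, contrary to the time hierarchy theorem. ∎

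A domain whose knowledge laws have no preconditions is simple. So for planning, these results confirm the suspicion of Lobo et al. that conditional sensing is harder than unconditional sensing. The cost also appears when plans are executed.

**Theorem 4.3.** *For every $t\ge1$ there is a problem of size polynomial in $t$ that has a dynamic solution, and in which every dynamic solution has an execution with at least $\exp_3(t)$ actions. The same holds for static solutions with $\exp_4(t)$, where the execution follows a model. These problems have introspective solutions that perform at most $\exp_2(O(t))$ actions.*

**Proof:** see Appendix B.5.

By Theorem 3.4, the dynamic lower bound needs multiple knowledge laws and the absence of introspection. It also needs non-determinism and the exemption.

**Proposition 4.4.**

1. *For deterministic domains, static and dynamic planning coincide and are in EXPSPACE.*
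2. *If the exemption is removed, so that clause 2 of Definition 2.1 ranges over all fluents, dynamic planning is in 2EXPTIME.*

**Proof:** see Appendix A.3.

Finally, the static classification holds under both clauses for non-sensing actions.

**Theorem 4.5.** *In the pointwise variant, static planning is 3EXPSPACE-complete, and hardness holds without sensing actions. With introspective plans it is in 2EXPTIME.*

**Proof:** see Appendices A.1, A.2 and B.6.

## 5 Key Games and Rings

### 5.1 Key Games

Let $C$ be a finite alphabet and let $N\ge1$. Let $B$ be a deterministic finite automaton over $C\times\{0,1\}^3$ with an absorbing state $acc$. A *key* is a word $x=x_0\ldots x_{N-1}\in\{0,1\}^N$. A *play* is a word $(c_1,o_1)\ldots(c_r,o_r)$ over $C\times\{0,1\}$. When run on a play with key $x$, the automaton reads at position $i$ the letter

$$\bigl(c_i,\ o_i,\ x_{(i-1)\bmod N},\ z_i\bigr),\qquad\text{where } z_i=1 \text{ iff } N \text{ divides } i .$$

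**Definition 5.1.** A play is *good* if $B$ reaches $acc$ on it with every key. In the *key game*, for $i=1,2,\ldots$, an opponent chooses $o_i$ and then the player chooses $c_i$. The player wins if a good play is reached.

Our Turing machines have one tape, initially blank. Any input is written by the finite control. In each step the opponent chooses a bit $o$ and then the player chooses a bit $e$. The transition depends on these bits, the state and the scanned symbol, and it moves the head by $\pm1$. The initial state is not halting. The machine *accepts* if the player can force the accepting state. It is *deterministic* if it ignores $o$ and $e$. It is *$N$-bounded* if every computation halts and visits at most $2^N$ cells.

Every alternating machine can be put in this form. For $j\geq 1$, alternating space $\exp_j(\mathrm{poly})$ equals deterministic time $\exp_{j+1}(\mathrm{poly})$ (Chandra, Kozen and Stockmeyer 1981).

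**Lemma 5.2.** *From a machine $M$ one can compute in polynomial time an automaton $B$ such that the following hold whenever $M$ is $N$-bounded.*

1. *The player has a winning strategy iff $M$ accepts.*
2. *Let $M$ be deterministic. If $M$ accepts, there is a good play with all $o_i=0$. If there is a good play of length $r$, then $M$ accepts within $r$ steps.*

**Proof.** A letter of $C$ consists of an address bit, a tape symbol and a bit $e$. Divide a play into blocks of length $N$. The address bits of a block spell a number $y$ modulo $2^N$, least significant bit first. Read the key $x$ as a number in the same way. The last position of the block supplies a symbol $\gamma$ and bits $o,e$.

The automaton stores a state $p$ of $M$, a symbol $\eta$ and a flag $H$. At the start $p$ is the initial state, $\eta$ is blank and $H$ is false. While reading a block, it determines which of $x=y-1$, $x=y$ and $x=y+1$ hold modulo $2^N$. Each comparison needs a carry bit and a mismatch bit, so $B$ does not depend on $N$.

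At the end of the block, $B$ enters a rejecting sink if $H$ is true and $x\ne y$, or if $x=y$ and $\eta\ne\gamma$. Otherwise, suppose that the transition of $M$ on $(p,\gamma,o,e)$ enters $p'$, writes $\gamma'$ and moves by $\mu$. Then $B$ sets $p:=p'$, sets $\eta:=\gamma'$ if $x=y$, and makes $H$ true iff $x=y+\mu$. If $p'$ accepts or rejects, $B$ enters $acc$ or the rejecting sink, respectively.

Run $M$ on a cyclic tape of $2^N$ cells, starting at the address in the first block. Since $M$ is $N$-bounded, this does not change its computations. Call a block *correct* if $y$ is the head position and $\gamma$ is the scanned symbol. By induction, after one or more correct blocks and before $M$ halts, the run with key $x$ stores the state of $M$ and the contents of cell $x$, and $H$ says whether the head is on $x$. Hence a correct block passes the checks for all keys. The first incorrect block fails them for the key equal to the head position.

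A play is therefore good iff it begins with correct blocks that describe an accepting computation. This gives claim 2. If $M$ accepts, the player wins by writing correct blocks and choosing $e$ as in a winning strategy for $M$. If $M$ does not accept, the opponent follows a winning strategy for $M$ at the ends of correct blocks, and no good play arises. ∎

### 5.2 Rings

**Definition 5.3.** A *ring automaton* $R$ has a finite set $S$ of states, an initial state $s_0$, an absorbing state $alarm\neq s_0$, a set $Acc\subseteq S$, an alphabet $L$, and a transition function $\delta:S\times L\times\{0,1\}^3\to S$.

A *ring* consists of $K=2^n$ copies of $R$, where $n\geq1$. They are numbered $0,\ldots,K-1$ and start in $s_0$. In round $i=0,1,\ldots$ all copies receive the same letter $\ell_i$, *public bit* $o_i$ and *hidden bit* $g_i$. Copy $i\bmod K$ holds the *token*. A copy in state $s$ moves to $\delta(s,\ell_i,o_i,g_i,\tau)$, where $\tau=1$ iff it holds the token.

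The *view* at the start of round $i$ is the function $V:\mathbb Z_K\to S$ that maps $d$ to the state of copy $(i-d)\bmod K$. Thus $V(0)$ is the state of the token holder.

## 6 Translation to Domain Descriptions

We translate $R$ and $n$ into a domain $D(R,n)$ of polynomial size. The goal is always $done\wedge\neg bad$.

Fluents $d_0,\ldots,d_{n-1}$ spell a number $d\in\mathbb Z_K$. Another $\lceil\log_2|S|\rceil$ fluents encode a state of $R$, and $\langle s\rangle$ is the conjunction that gives the code of $s$. The remaining fluents are $coin,u,v,h,live,alert,bad,done$. The public bit is $coin$, and the hidden bit is the exclusive or $u\oplus v$.

### 6.1 The Ring Independent Translation

Initially $alert$, $bad$ and $done$ are false. The knowledge laws are

$$
\begin{array}{l}
r_1: look \textbf{ causes to know } coin\\
r_2: look \textbf{ causes to know } h \textbf{ if } u,v\\
r_3: look \textbf{ causes to know } h \textbf{ if } \neg u,\neg v\\
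r_4: look \textbf{ causes to know } alert \textbf{ if } live .
\end{array}
$$

As in Example 3.3, laws $r_2$ and $r_3$ reveal the hidden bit to the agent but not to its plan. By the exemption, $r_4$ does nothing while $alert$ is decided. Once $alert$ is undecided, it reveals $live$.

There are two final actions, $stop$ and $claim$. Both cause $done$, and we add $claim\textbf{ causes } bad \textbf{ if }\neg live$.

### 6.2 The Ring Dependent Translation

Initially $\langle s_0\rangle$ holds. For each $s\notin Acc$ we add $stop\textbf{ causes } bad\textbf{ if } live,\langle s\rangle$.

For each $\ell\in L$ and $o\in\{0,1\}$ there is a *round action* $a=a_{\ell,o}$ with the following propositions.

1. The action may affect each of $coin,u,v,h$.
2. It causes $bad$ if the value of $coin$ is not $o$.
3. It increments $d$. For each $j<n$, it causes $d_j$ if $\neg d_j,d_0,\ldots,d_{j-1}$, and it causes $\neg d_j$ if $d_0,\ldots,d_j$.
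4. Let $s\in S$, and let $\beta$ be a conjunction that fixes $u$ and $v$, with $g=u\oplus v$. Let $\theta$ be either $\neg d_0\wedge\dots\wedge\neg d_{n-1}$, with $\tau=1$, or a single $d_j$, with $\tau=0$. Put $s'=\delta(s,\ell,o,g,\tau)$. We add
$$a\textbf{ causes } l\textbf{ if } live,\langle s\rangle,\beta,\theta$$
for each literal $l$ of $\langle s'\rangle$, and also for $l=alert$ if $s'=alarm$.

All propositions of item 4 that apply in one state have the same $s'$, so their effects are consistent. No action changes $live$, and no action makes $bad$ false. A *bad state* is one in which $bad$ is true.

For a view $V$ without $alarm$, let $\Sigma[V]$ be the set of all states in which $alert$, $bad$ and $done$ are false, and either $live\wedge\langle V(d)\rangle$ or $\neg live\wedge\langle s_0\rangle$ holds. Different views give different situations, and the initial view gives $\Sigma_0$.

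**Lemma 6.1.** *Let $V$ be a view without $alarm$.*

1. *In $\Sigma[V]$ the action $look$ has six outcomes. Each fixes $coin$ and imposes one of the conditions $u\ne v$, $\;u=v\wedge h$, $\;u=v\wedge\neg h$. A further $look$ leaves each of them unchanged.*
2. *Take such an outcome, with public bit $o$ and hidden bit $g$. Let $V'$ be the view after a round with input $\ell,o,g$. If $V'$ has no $alarm$, then $a_{\ell,o}$ leads to $\Sigma[V']$. Otherwise it leads to a situation without bad states in which $alert$ is undecided.*
3. *A round action creates a bad state if it is applied to $\Sigma[V]$ itself, or to an outcome with the other public bit.*
4. *In $\Sigma[V]$ and in the six outcomes, $claim$ creates a bad state, and $stop$ creates one iff some copy is outside $Acc$.*

**Proof.** In $\Sigma[V]$ the fluent $alert$ is false, so $r_4$ is exempt. Laws $r_1$–$r_3$ give the six classes, and the observations are constant on each class. This proves claim 1.

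For claim 2, the live states with number $d$ receive the number $d+1$ and the code of $V'(d+1)$. The states with $\neg live$ keep their code and still take all values of $d$. The fluents $coin,u,v,h$ become arbitrary. The fluent $alert$ becomes true exactly in the live states that enter $alarm$.

Claims 3 and 4 follow from the propositions that cause $bad$. ∎

## 7 Relation to Other Work

Son and Baral (2001) give a different transition semantics for sensing and compare it with earlier ones. Kahramanoğulları and Thielscher (2003) embed $\mathcal A_k$ without loops in the fluent calculus. Baral, Kreinovich and Trejo (2000) study plans of polynomial length in extensions of $\mathcal A$. We know of no earlier classification of unbounded planning in the language of Lobo et al.

In the standard propositional setting, planning is EXPSPACE-complete without observations (Haslum and Jonsson 1999) and 2EXPTIME-complete with partial observations (Rintanen 2004). Theorem 3.4 is in substance Rintanen's result, and we include it as the point of comparison. Our space bounds adapt his argument for deterministic actions.

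The closest work is that of Lang and Zanuttini (2013). They compare plans that branch on epistemic formulas with plans that branch on the last observation. The former can be more succinct, but both kinds solve the same problems, and plan existence is 2EXPTIME-complete for both. Plans in $\mathcal A_k$ have neither kind of test. Example 3.3 and Theorem 4.1 show that this changes both solvability and complexity.

Several of our techniques have precedents. The subset construction for games, and the idea of checking a computation at a secretly chosen cell, go back to Reif (1984). Peterson and Reif (1979) showed that further levels of information among several players cost further exponentials. Here the two levels are a single agent and its own plan. The use of pairs of states in Proposition 4.4 comes from diagnosability (Jiang et al. 2001). The terms static and dynamic come from robust decision processes (Iyengar 2005), where Bovy et al. (2024) show that the two semantics can give different values under partial observation.

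## 8 Future Work

The proof of Theorem 3.4 uses introspection only to tell the outcomes of one action apart. It would be useful to have syntactic conditions, more liberal than simplicity, under which ordinary tests can do this.

Our lower bounds use disjunctive preconditions together with conjunctive tests. They do not cover plans that may test arbitrary formulas. One could ask which pairs of a precondition language and a test language avoid the additional exponentials. We have also left open the complexity of finding solutions of bounded size.

## Appendix A Upper Bounds

### A.1 Introspective Plans and Simple Domains

Let $W_0$ be the set of situations in which $G$ is true, and let

$$W_{j+1}=W_j\cup\{\Sigma: Out(a,\Sigma)\subseteq W_j\text{ for some } a\}.$$

The limit $W$ is reached within $\exp_2(m)$ iterations, and it can be computed in doubly exponential time.

Suppose that $\Sigma_0\notin W$. There is a model with $\Phi(a,\Sigma)\notin W$ for all $a$ and all $\Sigma\notin W$. An execution that follows it never reaches the goal. So there is no solution of any kind.

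For $\Sigma\in W_j$ we construct, by induction on $j$, a plan all of whose executions from $\Sigma$ succeed with at most $j$ actions. For $j=0$ the empty plan works. For $\Sigma\in W_j\setminus W_{j-1}$, begin with an action $a$ such that $Out(a,\Sigma)\subseteq W_{j-1}$. It suffices to find a tree of conditionals that aborts on no outcome and sends different outcomes to different leaves. The inductively constructed plans can then be put at the leaves.

*Introspective plans.* Let $\psi_\sigma$ be the conjunction that holds only in the state $\sigma$. A situation contains $\sigma$ iff $\psi_\sigma$ is undecided or true in it. This is determined by testing $\textbf{knows}(\psi_\sigma)$ and then, if that holds, testing $\psi_\sigma$. Doing so for all $\sigma$ identifies the situation. This argument also applies to the pointwise variant.

*Simple domains.* A non-sensing action has one outcome. For a sensing action $a$, take each fluent $f$ that has a law for $a$ and is undecided in $\Sigma$. The formula $\varphi^a_f$ is a conjunction, and it is decided in every outcome. Where it is true, $f$ is decided too. Testing $\varphi^a_f$ and then, if it holds, $f$ determines $obs^a_f$. These values identify the outcome. ∎

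### A.2 Ordinary Plans in General Domains

*Dynamic planning.* Call an epistemic state $\mathcal E$ *solvable* if there is one plan all of whose executions from members of $\mathcal E$ are successful. We claim that the solvable epistemic states are exactly those generated by the following rules.

1. $\mathcal E$ is solvable if $G$ is true in all its members.
2. $\mathcal E$ is solvable if $\bigcup_{\Sigma\in\mathcal E}Out(a,\Sigma)$ is solvable for some $a$.
3. $\mathcal E$ is solvable if some conjunction is decided in all its members, and both the part of $\mathcal E$ where it is true and the part where it is false are solvable.

The rules are sound, since they correspond to the empty plan, an action and a conditional. Conversely, suppose that a plan solves $\mathcal E$. Its executions form a finite union of finitely branching trees without infinite branches. By König's lemma their lengths are bounded. Induction on this bound gives a derivation of $\mathcal E$, using rule 2 or rule 3 according to the first step of the plan.

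There are at most $\exp_3(m)$ epistemic states. So the rules can be applied exhaustively in triply exponential time, after which we inspect $\{\Sigma_0\}$.

*Static planning.* If $A$ is the set of actions, the number $Z$ of models is at most $\exp_2(m)^{|A|\exp_2(m)}$. This is triply exponential in the size of $D$.

Replace epistemic states by partial functions $P$ from models to situations. Call $P$ solvable if there is one plan that succeeds from $P(\Phi)$ when following $\Phi$, for every $\Phi$ on which $P$ is defined. The same three rules characterize solvability, where an action $a$ now sends $P$ to the function $\Phi\mapsto\Phi(a,P(\Phi))$. Rule 3 is needed only when both parts are non-empty.

A non-deterministic algorithm starts from the function that maps every model to $\Sigma_0$ and guesses a derivation. It applies rule 2 in place and makes two recursive calls for rule 3. Each call concerns fewer models, so the stack holds at most $Z$ functions, each of $O(2^mZ)$ bits. Non-deterministic space $s$ can be simulated in deterministic space $O(s^2)$ (Savitch 1970). Hence the problem is in 3EXPSPACE. This argument also applies to the pointwise variant. ∎

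### A.3 Proof of Proposition 4.4

1. In a deterministic domain, no action increases the size of a situation. If an action has several outcomes, all of them are strictly smaller than the situation. So no execution meets the same choice twice, and every execution follows a model.

   The weight $\sum_{\Sigma\in\mathcal E}|\Sigma|$ is initially at most $2^m$. Rule 2 does not increase it, and a split into two non-empty parts decreases it. Run on epistemic states, the recursive algorithm of A.2 therefore uses exponential space.

2. Put $T(\mathcal E)=\bigcup_{\Sigma\in\mathcal E}\Sigma\times\Sigma$. Rule 1 depends only on the diagonal of $T(\mathcal E)$. A conjunction is decided in all members of $\mathcal E$ iff it agrees on every pair in $T(\mathcal E)$. The two parts then have the corresponding restrictions of $T(\mathcal E)$ as their relations.

   A non-sensing action replaces each pair $(\sigma,\sigma')$ by $Res(a,\sigma)\times Res(a,\sigma')$. Without the exemption, a sensing action deletes exactly the pairs on which some $obs^a_f$ differs. All three rules can therefore be evaluated on relations, of which there are $2^{4^m}$. ∎

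## Appendix B Lower Bounds

The proofs are organized as follows.

1. We store a key of polynomial length in unknown fluents, which gives Theorem 3.4.
2. We show that a solution for $D(R,n)$ cannot adapt to the hidden bits.
3. We store a key of exponential length in a situation, which gives the dynamic bound.
4. We store a key of doubly exponential length in a model, which gives the static bound.
5. We derive Theorems 4.3 and 4.5 from these constructions.

Throughout, $B$ is the automaton that Lemma 5.2 gives for a machine $M$. It has state set $Q$ and initial state $q_0$.

### B.1 Hardness in Theorem 3.4

Let $M$ be $N$-bounded, with $N$ polynomial. Use fluents $x_0,\ldots,x_{N-1}$ and $coin$, all initially unknown, and a fluent $bad$, initially false. Further fluents encode a state $q\in Q$ and a position $j\in\mathbb Z_N$, initially $q_0$ and $0$.

The only knowledge law is $r_1$. An action $a_{c,o}$ may affect $coin$, and it causes $bad$ if $coin$ differs from $o$. It also increments $j$ and updates $q$ by the letter $(c,o,x_j,z)$, where $z=1$ iff $j=N-1$. The goal is $q=acc$ together with $\neg bad$. This domain is simple, so by A.1 it is enough to consider ordinary dynamic solutions.

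By König's lemma, a winning strategy in the key game reaches a good play within a bounded number of moves. It gives a plan that repeatedly looks, tests $coin$ and performs the prescribed action. This plan is a solution.

Conversely, a solution must look before each $a_{c,o}$ and use the observed bit as $o$. Otherwise some execution keeps a bad state to the end. Its executions are determined by the observed bits, and each final situation contains the state of $B$ for every key. So the solution defines a winning strategy. By Lemma 5.2 the problem is hard for alternating exponential space, which is 2EXPTIME. ∎

### B.2 Standard Executions

Fix a plan for $D(R,n)$, and number the round actions of an execution from $0$. The *critical action* of an execution is its first action that is $stop$ or $claim$, or that creates a state with $alert$ or $bad$ true. By Lemma 6.1, every situation before the critical action is some $\Sigma[V]$ or one of its six outcomes.

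**Definition B.1.** Let $\bar o$ and $\bar g$ be infinite sequences of bits. An execution is *standard for* $\bar o,\bar g$ if it satisfies two conditions.

1. Before the critical action, a $look$ applied to $\Sigma[V]$ after $i$ round actions returns the outcome with $coin=o_i$, and with $u\ne v$ if $g_i=1$ and $u=v\wedge h$ if $g_i=0$.
2. In a situation that contains a bad state, it takes an outcome that contains a bad state.

Such an execution exists for all $\bar o,\bar g$, because $bad$ is never made false.

**Lemma B.2.**

1. *A successful standard execution has a critical action. Up to and including that action, its round actions simulate rounds of the ring with bits $o_i,g_i$. The critical action is either a round in which some copy enters $alarm$, or a $stop$ with all copies in $Acc$.*
2. *Let two successful standard executions have the same $o_0,\ldots,o_i$. They perform the same steps up to and including round action $i$ or a critical action of either, whichever comes first.*

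**Proof.** By condition 2, a successful standard execution never contains a bad state. It must make $done$ true, so it has a critical action. Claim 1 now follows from Lemma 6.1.

For claim 2 we use induction on the number of steps. Suppose that the steps have agreed so far. Then the remaining plans are equal. The current situations are either both of the form $\Sigma[V]$, or both outcomes allowed by condition 1 with the same value of $coin$.

In either case $u$ is undecided in both. Moreover, both contain a state with $\neg live$, $d=0$, $\langle s_0\rangle$, $v$, $h$, a common value of $coin$, and with $alert$, $bad$ and $done$ false. So the situations are twins. If the next step is a test, it is decided in both because the executions are successful. By Lemma 3.2 it has the same value in both. ∎

### B.3 Dynamic Planning Is 3EXPTIME-hard

Let $N=K=2^n$ and let $M$ be $N$-bounded. With $n$ in unary, acceptance by such machines is 3EXPTIME-hard.

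Define $R_1$ with $L=C$ and $Acc=\emptyset$. In round $0$ the token holder becomes the *leader*, and the other copies record that they are not the leader. From round $1$ on, the copies behave as follows.

- Each copy stores the hidden bit the first time it holds the token. At each later time that it holds the token, it enters $alarm$ if the hidden bit differs from the stored one.
- The leader also runs $B$ on the letters $(\ell,o,g,\tau)$, and it enters $alarm$ when $B$ reaches $acc$.

No mismatch occurs in rounds $1,\ldots,r$ iff there is a key $x$ with $g_i=x_{(i-1)\bmod N}$ for $1\le i\le r$. The leader holds the token when $N$ divides $i$. So in that case it simulates $B$ with key $x$ on the play $(\ell_1,o_1)\ldots(\ell_r,o_r)$.

We show that $D(R_1,n)$ has a dynamic solution iff the player has a winning strategy. Hardness then follows from Lemma 5.2.

($\Leftarrow$) Cut each branch of a winning strategy at its first good play. By König's lemma the resulting tree is finite. The plan performs round $0$ with an arbitrary letter and then follows this tree. Each round consists of $look$, a test of $coin$, and the round action with the observed bit and the prescribed letter. Each branch ends with

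$$[\,look,\ \textbf{if } live\textbf{ then }[claim]\textbf{ else }[stop]\,].$$

Consider any execution. The fluent $coin$ is decided after every $look$, so the rounds neither abort nor create a bad state. Some round raises an alarm, because either a mismatch occurs or the leader runs $B$ on a good play. After the first such round, $alert$ is undecided by Lemma 6.1. Through $r_4$, the next $look$ decides $live$, and $live$ then stays decided. So the last test does not abort. The final action makes $done$ true and leaves $bad$ false.

($\Rightarrow$) Take a dynamic solution, and consider its standard executions with $o_0=0$. All of them are successful. Define a strategy as follows. Given $o_1,\ldots,o_i$, suppose that some standard execution with these bits performs round action $i$ no later than its critical action. Then play the letter of that action, which is unique by Lemma B.2(2). Otherwise play any letter.

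Fix an infinite sequence of moves of the opponent, and a key $x$. Take a standard execution with these public bits, with $g_0=0$, and with $g_i=x_{(i-1)\bmod N}$ for $i\ge1$. Since $Acc=\emptyset$, Lemma B.2(1) shows that its critical action raises an alarm, in some round $r_x$. No mismatch occurs, so $B$ reaches $acc$ with key $x$ on the first $r_x$ positions of the play. There are finitely many keys and $acc$ is absorbing. So the play of length $\max_x r_x$ is good. ∎

### B.4 Static Planning Is 3EXPSPACE-hard

Let $K=2^n$ and $N=2^{K-1}$, and let $M$ be deterministic and $N$-bounded. With $n$ in unary, acceptance by such machines is 3EXPSPACE-hard.

A model assigns one hidden bit to each view. We will obtain $x_j$ from a view that holds the number $j$. This view must not also record the state of $B$, since the model could then answer differently for different states. We therefore let the plan offer the query to the states of $B$ one at a time. That the plan does so in order is checked in a different model.

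**The ring automaton $R_2$.** A letter is a triple $(\iota,b,b')$, where $b,b'$ are bits and $\iota$ is an *instruction*. The instructions are $ask_q$, $ans_{q,c,z}$ and $next$, for $q\in Q$, $c\in C$ and $z\in\{0,1\}$. The automaton ignores the public bit and never enters $alarm$. Its initial state is not accepting.

In round $0$, every copy without the token becomes a *cell* containing $0$. Copy $0$ becomes the *checker* if $g_0=0$ and the *runner* if $g_0=1$. The later rounds are grouped into *sweeps* of $K$ rounds, in which the token visits copies $1,\ldots,K-1$ and then copy $0$. The instruction of a sweep is the one in its last letter.

A *cell* moves only when it holds the token. If it contains $b$, it replaces $b$ by $b'$. Otherwise it *fails*, that is, it enters a non-accepting sink. Cells that have not failed are accepting. Together the cells hold a *counter* in $\mathbb Z_N$, with the least significant bit in copy $1$.

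The *runner* has states $q$ and $\hat q$ for each $q\in Q$, and one further state $\star$. It starts in $q_0$ and accepts only in $acc$. It moves only when it holds the token, and then only in the following ways.

- The instruction $ask_q$ sends $q$ to $\star$.
- The instruction $ans_{q,c,z}$ sends $\star$ to $\hat p$, where $p$ is the successor of $q$ in $B$ on $(c,0,g,z)$, and $g$ is the current hidden bit.
- The instruction $next$ sends each $\hat q$ to $q$.

The *checker* ignores all hidden bits after round $0$. It accepts iff the letters after round $0$ form a sequence of *stages*. A stage for $(c,z)$ consists of $2|Q|+1$ sweeps that satisfy the following conditions. The conditions on bits refer to the first $K-1$ letters of a sweep.

- The instructions are $ask_q,\ ans_{q,c,z}$ for each $q\in Q$ in a fixed order, followed by $next$.
- In the first $2|Q|$ sweeps, $b'=b$.
- In the last sweep, the bits $b'$ spell the successor modulo $N$ of the number spelled by the bits $b$. Moreover, $z=1$ iff all the bits $b$ are $1$.

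The token tells the checker where each sweep ends. So it needs to store only its place in the stage, the pair $(c,z)$ and a carry bit. Thus $R_2$ has size polynomial in that of $B$.

Call a sequence of letters an *encoding* of $c_1\ldots c_r$ if it consists of stages for $(c_1,z_1),\ldots,(c_r,z_r)$ and makes no cell fail. This property does not depend on the hidden bits. Every word has an encoding. In an encoding, the counter equals $(i-1)\bmod N$ during the first $2|Q|$ sweeps of stage $i$, and $z_i=1$ iff $N$ divides $i$.

For $j<N$, let $V_j$ be the view in which copy $0$ holds the token and is in state $\star$, and the counter equals $j$. These views differ from each other and from the initial view.

**Lemma B.3.** *Suppose that $g_0=1$, that the ring then reads an encoding of $c_1\ldots c_r$, and that for each $j$ the hidden bit is $x_j$ in every round that starts from $V_j$. Then the runner ends in the state that $B$ reaches on $(c_1,0)\ldots(c_r,0)$ with key $x$.*

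**Proof.** Suppose that the runner begins stage $i$ in state $q$. It stays there until $ask_q$ sends it to $\star$. When it next holds the token, the view is $V_{(i-1)\bmod N}$ and the instruction is $ans_{q,c_i,z_i}$. It therefore moves to $\hat p$, where $p$ is the correct next state of $B$. It stays in $\hat p$ until $next$ sends it to $p$. The lemma follows by induction on $i$. ∎

We show that $D(R_2,n)$ has a static solution iff $M$ accepts.

($\Leftarrow$) Take a good play $(c_1,0)\ldots(c_r,0)$. Form a sequence of letters consisting of an arbitrary letter followed by an encoding of $c_1\ldots c_r$. For each letter $\ell$ of this sequence, the plan performs

$$[\,look,\ \textbf{if } coin\textbf{ then }[a_{\ell,1}]\textbf{ else }[a_{\ell,0}]\,].$$

It ends with $stop$.

Given a model $\Phi$, let $x_j$ be the hidden bit of $\Phi(look,\Sigma[V_j])$. By Lemma 6.1, the execution that follows $\Phi$ simulates the ring. No cell fails. If copy $0$ is the checker, it accepts. If it is the runner, it accepts by Lemma B.3, because the play is good. So $stop$ achieves the goal.

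($\Rightarrow$) Take a static solution. For each bit $\rho$ and key $x$, choose a model $\Phi_{\rho,x}$ as follows. In $\Sigma[V]$, the action $look$ returns the outcome described in Definition B.1(1) with public bit $0$. Its hidden bit is $\rho$ if $V$ is the initial view, $x_j$ if $V=V_j$, and $0$ otherwise. In a situation that contains a bad state, the model chooses an outcome that contains one. These requirements concern different situations, so such a model exists.

The executions that follow these models are standard and successful, and all their public bits are $0$. No alarm occurs. By Lemma B.2, they all read the same letters and then perform $stop$ with all copies accepting. Round $0$ takes place, since $s_0\notin Acc$.

The case $\rho=0$ shows that the letters after round $0$ form an encoding of some word $c_1\ldots c_r$. The case $\rho=1$ and Lemma B.3 show that $B$ reaches $acc$ on $(c_1,0)\ldots(c_r,0)$ with every key. So this play is good, and $M$ accepts by Lemma 5.2. ∎

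### B.5 Proof of Theorem 4.3

For the dynamic case, take a deterministic machine of size polynomial in $t$ that counts to $\exp_3(t)$ in $O(\exp_2(t))$ cells and then accepts. Apply B.3 with $n=t+O(1)$. A solution exists. Every solution yields a good play of length $\max_x r_x$, and some execution performs at least that many round actions. By Lemma 5.2(2), this number is at least $\exp_3(t)$.

For the static case, let the machine count to $\exp_4(t)$ in $O(\exp_3(t))$ cells, and apply B.4 with $n=t+O(1)$. The execution that follows any $\Phi_{\rho,x}$ reads an encoding of a good play. So it has at least $\exp_4(t)$ actions.

Both domains have $O(t)$ fluents. Theorem 3.4 gives the introspective solutions. ∎

### B.6 Hardness in Theorem 4.5

Modify $D(R_2,n)$ as follows. Delete the fluents $coin,v,h,alert$, the actions $look$ and $claim$, and items 1 and 2 of Section 6.2. Keep one round action $a_\ell$ for each letter, and let the hidden bit be the value of $u$. Add a fluent $ready$, make $u$ and $ready$ initially false, and add

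$$
\begin{array}{l}
toss\textbf{ causes } ready\\
toss\textbf{ may affect } u\textbf{ if } live,\neg ready,\neg d_0,\ldots,\neg d_{n-1}\\
a_\ell\textbf{ causes }\neg u\qquad a_\ell\textbf{ causes }\neg ready\qquad a_\ell\textbf{ causes } bad\textbf{ if }\neg ready .
\end{array}
$$

Define $\Sigma[V]$ as before, now with $u$ and $ready$ false. In the pointwise variant, $toss$ has exactly two outcomes in $\Sigma[V]$. They differ in the value of $u$ in the unique live state with $d=0$. A second $toss$ changes nothing.

In $R_2$ only the token holder uses the hidden bit. So a subsequent $a_\ell$ simulates one round and leads to $\Sigma[V']$. A round action without a preceding $toss$ makes $bad$ true permanently. Thus a model again assigns one hidden bit to each view, and every such assignment comes from a model.

The states with $\neg live$ evolve deterministically. Two executions that have performed the same actions therefore share a state, and they agree on every test that is decided in both. This replaces Lemma B.2(2).

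Both directions of B.4 now apply, with $toss$ in place of $look$ and with each round performed by $[toss,a_\ell]$. ∎
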